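\documentclass[pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Exact Reconstruction from Binary Measurement Matrices:\\
Algorithms, Phase Diagrams, and the Threshold at Every Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Compressed sensing reconstructs a signal with $N$ components, $K$ of them
non-zero, from $M<N$ linear measurements. Krzakala, M\'ezard, Sausset, Sun and
Zdeborov\'a found that well designed matrices allow efficient reconstruction
down to $M\approx K$ when $K$ is proportional to $N$. Donoho, Javanmard and
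Montanari proved this for Gaussian entries and a known signal distribution.
We determine the threshold for matrices of zeros and ones, for arbitrary real
signals and every growing sparsity. To leading order it is
$M=K\max\{1,\,2\log(N/K)/\log K\}$. A fixed factor above this value, a
polynomial-time algorithm reconstructs any given signal exactly with high
probability. A fixed factor below it, no algorithm does. Binary matrices
therefore reach the limit $M\approx K$ if and only if $K\ge N^{2/3-o(1)}$.
The algorithm uses no signal model, and it amplifies noise by at most a power
of $N/K$, which is a constant at positive density. We also obtain the threshold
for matrices whose entries take $q$ integer levels.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background on compressed sensing}

Many signals have few non-zero coefficients in a suitable basis. Compressed
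sensing (CS) uses this fact to save measurements. One records $y=Fs$, where
$s\in\R^N$ has at most $K$ non-zero components and $F$ is an $M\times N$ matrix
chosen by the observer, and one then computes $s$ from $y$ and $F$. With
homogeneous random matrices, $\ell_1$ minimization succeeds when $M$ is of order
$K\log(eN/K)$ \cite{CT,Donoho}. A count of the unknowns only requires $M\ge K$.

The main result of Krzakala et al.~\cite{KMSSZ,PRX} is that the design of $F$
can close this gap. At any fixed density $\rho_0=K/N$, belief propagation on
their seeding matrices succeeds at every rate $\alpha=M/N>\rho_0$. Their
evidence consists of density evolution and experiments. It also indicates that
entries $0,\pm1$ are sufficient, that the signal distribution need not be known,
and that weak noise is tolerated. Donoho, Javanmard and Montanari \cite{DJM}
proved that the mean-squared error (MSE) vanishes for $\alpha>\rho_0$, when the
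entries are Gaussian and the decoder knows the limiting distribution of the
signal. They point out that their proof gives neither exact reconstruction, nor
finite-size bounds, nor guarantees that are uniform over sparse signals.

Matrices with very few levels matter in practice. A mask is open or closed, a
sample is in a pool or not, and one bit per entry is cheap to store. With such
entries, however, a measurement of a simple signal takes few values and carries
little information. This raises the question studied here. For which $K$ can a
binary matrix reach $M\approx K$, and what replaces this limit when it cannot?

\subsection{Our main results}

We call a matrix \emph{$q$-level} if its entries belong to $\{0,\dots,q-1\}$.
The measurements are
\be
 y_\mu=\sum_{i=1}^N F_{\mu i}s_i+\|F_\mu\|\,\xi_\mu ,\qquad \mu=1,\dots,M,
 \label{model}
\ee
where $F_\mu$ is the $\mu$-th row and $\|\cdot\|$ is the Euclidean norm. Thus
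$\xi$ is the noise after the rows are scaled to unit norm, and nothing is gained
from large entries. A vector is \emph{$K$-sparse} if it has at most $K$ non-zero
components, and $\sigma_K(s)$ is the distance from $s$ to the set of such
vectors. Logarithms are natural. Define
\be
 M^\star=K\max\left\{1,\ \frac{\log(N/K)}{\log(q\sqrt K)}\right\},\qquad
 h=\min\{\log(eN/K),\ \log K\}.
 \label{Mstar}
\ee

\begin{theorem}\label{th:main}
For every $\eps\in(0,1)$ there is a constant $C$ with the following property.
Let $N\ge K\ge C$ and $2\le q\le K^{1/\eps}$. There are an integer
$M\le(1+\eps)M^\star$, a random $q$-level $M\times N$ matrix $F$, and an
algorithm using at most $CN^3+K(eN/K)^C$ operations, such that for every
$s\in\R^N$ and $\xi\in\R^M$ its output satisfies
\be
 \|\hat s-s\|\le (eN/K)^C\left[\sigma_K(s)+\|\xi\|\right]
 \label{guarantee}
\ee
with probability at least $1-6\exp[-K/(Ch^3)]$. In particular, a $K$-sparse
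signal measured without noise is reconstructed exactly.
\end{theorem}

Operations are arithmetic operations and comparisons on real numbers. The
algorithm receives $y$ and the random choices made in drawing $F$.

\begin{theorem}\label{th:conv}
For every $\eps\in(0,1)$ there is a constant $C$ with the following property.
Let $N\ge K\ge C$, $q\ge2$ and $M\le(1-\eps)M^\star$. For every random
$q$-level $M\times N$ matrix and every decoder, efficient or not, some
$K$-sparse signal is reconstructed from its noiseless measurements with
probability at most $\eps$.
\end{theorem}

The contributions, and the sections where they are found, are as follows.

\begin{itemize}
\item{\bf The limit $\alpha=\rho_0$ for every signal}
At positive density, Theorem~\ref{th:main} reaches the threshold of
\cite{KMSSZ,DJM} with a matrix of zeros and ones. Reconstruction is exact, it
fails with exponentially small probability, and the non-zero values are
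arbitrary. The noise sensitivity is bounded uniformly over signals
(Sec.~\ref{sec:linear}).

\item{\bf A phase transition at $K=N^{2/3}$}
With binary matrices the limit $M\approx K$ remains attainable at vanishing
density, down to $K=N^{2/3}$ and no further (Sec.~\ref{sec:sub}). The lower
bound is proved in Sec.~\ref{sec:conv}.

\item{\bf Values and positions from the same measurements}
The two terms in (\ref{Mstar}) are the costs of the values and of the
positions. A direct union bound gives their sum. A lattice point count shows
that their maximum is enough (Sec.~\ref{sec:unique}).

\item{\bf Large weights from small entries}
We show that $m$ binary rows can do the work of almost $m$ rows with disjoint
supports and arbitrary integer weights up to $m^{1/2-o(1)}$
(Sec.~\ref{sec:walsh}). This produces the factor $\sqrt K$ in (\ref{Mstar}).

\item{\bf What is not claimed}
Our matrices are not spatially coupled, and our algorithm is not belief
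propagation. The exponent $C$ is large and grows as $\eps\to0$, so the
construction is not meant for practical use. We do not obtain the Bayes-optimal
MSE under noise. As in \cite{KMSSZ,DJM}, the signal is fixed before the matrix
is drawn.
\end{itemize}

\subsection{Related works}

\begin{itemize}
\item The limits of CS for a known signal distribution were studied by Wu and
Verd\'u \cite{WV}. If the non-zero values have a known discrete part, the limit
lies below $\rho_0$, and \cite{DJM} attains it. Takeuchi \cite{Takeuchi}
extended spatial coupling to orthogonally invariant blocks, and Hadamard blocks
were tested in \cite{BSK}. For mixing processes and Gaussian matrices there are
decoders that do not know the distribution \cite{JP}, with a matching converse
\cite{GS}. These decoders are not known to be efficient.

\item Partial Hadamard matrices have entries $\pm1$ and reach the limit for iid
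signals of known law by polarization \cite{HA,Yuan}. This is the closest result
we know for binary matrices at positive density. All the results above count
measurements up to $o(N)$, so they do not locate the threshold when $K=o(N)$.
In that regime sparse-graph codes need about $2K$ measurements \cite{Li}, with
entries of high precision.

\item For binary matrices and signals with values in $\{0,1\}$, the problem is
known as coin weighing, or quantitative group testing. For $K=N^\theta$ its
threshold is $2K\log(N/K)/\log K$. The lower bound is due to Djackov
\cite{Djackov}, following Erd\H os and R\'enyi \cite{ER}, and our
Theorem~\ref{th:conv} is a routine adaptation of their argument. Exhaustive
search attains the bound \cite{Gebhard,FL}. Hahn-Klimroth and M\"uller
\cite{HM} came within a constant factor of it in polynomial time, by spatial
coupling, for signals with finitely many values.

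\item For binary matrices and arbitrary real values, Bshouty and Mazzawi
\cite{BM} proved that $O(K\log N/\log K)$ measurements suffice, for all signals
at once, without giving an efficient decoder. Choi \cite{Choi} obtained this
order in polynomial time with adaptive measurements. To our knowledge the sharp
constant for real values was not known even for exhaustive search.

\item Several of our tools have earlier sources. Lemma~\ref{lem:walsh} descends
from the detecting matrices of Lindstr\"om \cite{Lindstrom} and of Cantor and
Mills \cite{CM}, in the Fourier form of Bshouty \cite{Bshouty}. These give
triangular systems. We obtain a diagonal one by combining an error correcting
code with a set of Hamming layers, similar to Ruzsa's niveau sets \cite{Ruzsa}.
Counting singular integer matrices through their normal vectors is Katznelson's
method \cite{Katznelson}. Exhaustive search in short blocks followed by a cheap
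correction is Forney's concatenation \cite{Forney}. Successive rounds of hashing
\cite{GLPS} and reading a position from a ratio \cite{Li} are standard in
sparse recovery.
\end{itemize}

\section{Reconstruction with integer matrices}

\subsection{Notation and two elementary facts}

We write $\ell=\log(eN/K)\ge1$ and $b=\log(q\sqrt K)$. For a matrix $A$, the
submatrix of columns indexed by $T$ is $A_T$, and $\|A\|$ is the operator norm.
Two facts will be used repeatedly.

\begin{itemize}
\item[(F1)] An affine subspace of $\R^r$ of dimension $t$ contains at most
$(2B+1)^t$ points of $\{-B,\dots,B\}^r$. Indeed, some $t$ coordinates determine
its points.

\item[(F2)] Let the columns of $X$ be $t$ linearly independent integer vectors
of norm at most $D$. Then $1\le\det X^{\sf T}X\le D^{2t}$, and the least
singular value of $X$ is at least $(tD)^{-t}$. Indeed, the determinant is a
positive integer, Hadamard's inequality bounds it, and no singular value
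exceeds $tD$.
\end{itemize}

\subsection{The optimal limit in the noiseless case}
\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
By averaging, it is enough to give a distribution of signals under which every
fixed matrix and deterministic decoder succeed with probability at most $\eps$.

If $M<K$, take independent standard Gaussians on the first $K$ components.
Given $y$, the signal is a non-degenerate Gaussian on an affine space of
positive dimension. The probability of success is zero.

If $M\ge K$, then $M^\star>K$, so $bM^\star=K\log(N/K)$. Choose $K$ disjoint
sets of $\lfloor N/K\rfloor$ components. In each set, independently, put a
single $1$ at a uniform position. This gives at least $(N/2K)^K$ equally likely
signals. Each $y_\mu$ is a sum of $K$ independent variables in $[0,q]$, so its
variance is at most $Kq^2/4$. Put $R=q\sqrt{K/(2\eps)}$. By Markov's inequality,
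$y$ lies within distance $R\sqrt M$ of its mean with probability at least
$1-\eps/2$. Comparing volumes, this ball contains at most
\be
 \left[\sqrt{2\pi e}\,(R+1/2)\right]^M\le\left(5e^b/\sqrt\eps\right)^M
\ee
integer points. The decoder is right on at most one signal for each of them.
Using $K\le M\le(1-\eps)M^\star$, the probability of success is at most
\be
 \frac\eps2+\left(\frac{5e^b}{\sqrt\eps}\right)^{M}2^Ke^{-bM^\star}
 \le\frac\eps2+\exp\left\{-M^\star\left[\eps b-\log(10/\sqrt\eps)\right]\right\}.
\ee
Since $b\ge\frac12\log K$, this is at most $\eps$ for large $K$.
\end{proof}

\section{The reconstruction algorithm inside one block}

The signal will be cut at random into blocks of $n$ components, most of which
contain at most $k$ non-zero ones. In this section we treat a single block and
allow large integer weights.

An \emph{$(n,k,r,B,p,G)$ code} is a random $r\times n$ integer matrix $A$, with
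entries in $[-B,B]$, together with a decoder whose output is always $k$-sparse.
For every $k$-sparse $x\in\R^n$, the following event must have probability at
least $1-p$:
\be
 \text{for all } w\in\R^r,\ \text{the output $\hat x$ on the data $Ax+w$
 satisfies }\|\hat x-x\|\le G\|w\|.
 \label{code}
\ee

\subsection{Uniqueness without noise}
\label{sec:unique}

Call a set $T$ of columns \emph{admissible} if $|T|\le k$ and $A_T$ has full
column rank. Say that $A$ is \emph{ambiguous for $x$} if $Ax\in\spn A_T$ for
some admissible $T$ that does not contain $\supp x$.

\begin{lemma}\label{lem:unique}
For all $\eta,p\in(0,1)$ and $k\ge1$ there is $B_0$ with the following property.
Let $B\ge B_0$ be an integer, let $a\ge1$ and $n\le B^a$, and put
\be
 r=\lceil(1+\eta)ak\rceil+2 . \label{r}
\ee
Let the $r\times n$ matrix $A$ have independent entries, uniform on
$\{-B,\dots,B\}$. Then for each $k$-sparse $x\in\R^n$, the matrix $A$ is
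ambiguous for $x$ with probability at most $p$.
\end{lemma}

\begin{proof}
Let $S=\supp x$, which we may assume non-empty. Put $Q=\{-B,\dots,B\}^r$ and
$D=\sqrt r B$.

Suppose first that $a\ge1/\eta$, so that $r\ge ak+k+2$. Fix $T$ with $|T|\le k$
and an index $i\in S\setminus T$. Given the other columns, the event
$Ax\in\spn A_T$ confines column $i$ to an affine space of dimension at most $k$.
By (F1) and a union bound, the probability of ambiguity is at most
$(n+1)^k(2B+1)^{k-r}\le 1/B$.

Suppose now that $a<1/\eta$. Then $r\le2k/\eta+3$ is bounded, and we may assume
$B\ge r$. Below, the constants in $O(\cdot)$ depend only on $k$ and $\eta$. By
(F1), $A_S$ has full column rank with probability at least $1-k/B$. We condition
on such an $A_S$.

Fix $T\not\supseteq S$ with $|T|\le k$, and put $j=|T\cap S|\le k-1$ and
$d=r-1-j$. Let $E_T$ be the event that $T$ is admissible and $Ax\in\spn A_T$.
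The space $Y=\spn(A_{T\cap S},Ax)$ has dimension $j+1$, because $x$ has a
non-zero component outside $T$. Hence $\dim Y^\perp=d$.

Add independent uniform vectors of $Q$ to the columns of $A_{T\setminus S}$, so
as to obtain $d$ independent uniform vectors $c_1,\dots,c_d$. Given $E_T$, fact
(F1) shows that, with probability at least $1/2$, these vectors and the columns
of $A_{T\cap S}$ are linearly independent. They then span a hyperplane that
contains $Y$. Let ${\cal U}$ be the set of primitive vectors
$u\in\Z^r\cap Y^\perp$ such that $u^\perp$ is spanned by points of $Q$. We have
shown that
\be
 \Pr(E_T)\le2\sum_{u\in{\cal U}}\left(\frac{|u^\perp\cap Q|}{|Q|}\right)^{d}.
 \label{normal}
\ee

For $u\in{\cal U}$, the lattice $u^\perp\cap\Z^r$ has covolume $\|u\|$ and
contains $r-1$ independent vectors of norm at most $D$. Therefore
$\|u\|\le D^{r-1}$, and the covering radius of the lattice is at most
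$(r-1)D/2$. The Voronoi cells of the points of $u^\perp\cap Q$ have disjoint
interiors, each has volume $\|u\|$, and all lie in the ball of radius $rD$ in
$u^\perp$. Hence
\be
 \frac{|u^\perp\cap Q|}{|Q|}\le\frac{(2rD)^{r-1}}{\|u\|(2B)^r}
 \le\frac{r^{2r}}{B\|u\|}.
\ee
By (F1), applied to $Y^\perp$, at most $(5\cdot2^i)^d$ vectors of ${\cal U}$
have norm in $[2^i,2^{i+1})$. Each such range contributes at most
$(5r^{2r}/B)^d$ to the sum in (\ref{normal}), and there are $O(\log B)$ ranges.
Thus $\Pr(E_T)=O(B^{-d}\log B)$.

There are at most $2^k(n+1)^{k-j}=O(B^{a(k-j)})$ sets $T$ with a given $j$.
Moreover
\be
 a(k-j)-d=ak+1-r-(a-1)j\le-1 .
\ee
The probability of ambiguity is therefore $O(B^{-1}\log B)$, which is at most
$p$ for large $B$.
\end{proof}

\subsection{Stability under noise}

We decode by minimizing $\|Ax+w-Az\|$ over all $z$ supported on an admissible
set. This requires at most $(n+1)^k$ least squares fits. The difficulty is that
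$x$ may be very close to a vector for which $A$ is ambiguous. We deal with this
by rounding $x$ so that its approximate integer relations become exact.

\begin{lemma}\label{lem:stable}
In the setting of Lemma~\ref{lem:unique}, and after increasing $B_0(\eta,p,k)$,
the matrix $A$ and this decoder form an $(n,k,r,B,p,G)$ code with
$G=(\sqrt rB)^{15k^2}$.
\end{lemma}

\begin{proof}
Let $S=\supp x$, $D=\sqrt rB$ and $H=D^{2k+2}$. We may assume $D\ge\max(2,k)$.
For $\tau\ge0$ define
\be
 V_\tau=\spn\{v\in\Z^S:\ \|v\|\le H,\ |v\cdot x|\le\tau\},
\ee
and let $x^\tau$ be the projection of $x$ on the orthogonal complement of
$V_\tau$ in $\R^S$. Choosing a basis of $V_\tau$ among its generators and using
(F2), we get
\be
 \|x-x^\tau\|\le(kH)^k\sqrt k\,\tau . \label{round}
\ee
The spaces $V_\tau$ increase with $\tau$. Hence $x^\tau$ takes at most $k+1$
values, and these do not depend on $A$. Apply Lemma~\ref{lem:unique} with
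$p/(k+1)$ in place of $p$. With probability at least $1-p$, the matrix $A$ is
ambiguous for none of these values. We show that (\ref{code}) then holds.

Let $w$ be arbitrary, and let the output $\hat x$ be supported on the admissible
set $T$. The vector $Ax$ lies in the span of an admissible subset of $S$, so the
minimum is at most $\|w\|$. Hence $\|A(\hat x-x)\|\le2\|w\|$.

Let $\Pi$ be the orthogonal projector on $(\spn A_T)^\perp$, multiplied by
$\det A_T^{\sf T}A_T$. By Cramer's rule $\Pi$ is an integer matrix, and
$\|\Pi\|\le D^{2k}$ by (F2). Each row $v$ of $\Pi A_S$ is thus an integer vector
of norm at most $D^{2k}\sqrt kD\le H$. It satisfies
\be
 |v\cdot x|\le\|\Pi A(x-\hat x)\|\le\tau,\qquad\text{where }\tau=2D^{2k}\|w\|.
\ee
All these rows belong to $V_\tau$, so $\Pi Ax^\tau=0$. This means that
$Ax^\tau\in\spn A_T$, and therefore $\supp x^\tau\subseteq T$.

Eq.~(\ref{round}) gives $\|x-x^\tau\|\le D^{9k^2}\|w\|$. Applying (F2) to $A_T$
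gives
\be
 \|\hat x-x^\tau\|\le(kD)^k\left(2\|w\|+\sqrt kD\|x-x^\tau\|\right)
 \le D^{14k^2}\|w\| .
\ee
Adding the two bounds proves (\ref{code}).
\end{proof}

\subsection{A faster algorithm for more crowded blocks}

The search above takes polynomial time only for bounded $k$. With bounded $k$, a
small constant fraction of the blocks is overloaded. To repair them we use a
second code. It wastes a constant factor in rows, but it allows $k$ to grow.

\begin{lemma}\label{lem:fast}
Let $k\ge1$ and $\beta\ge2$ be integers, and let $0<p\le1/2$. Put
$P=\lceil k^2/p\rceil$ and $J=\lceil\log n/\log\beta\rceil$. There is an
$(n,k,r,B,p,G)$ code with
\be
 r=2k(J+1),\qquad B=\beta P^{2k},\qquad G=14k\beta P^{6k^2}.
\ee
Its decoder makes at most $(J+1)(P+1)^k$ least squares fits and $kJ$ roundings.
\end{lemma}

\begin{proof}
Give each column $i$ an independent uniform label $t_i\in\{1,\dots,P\}$. Let
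$c_1(i),\dots,c_J(i)$ be the digits of $i-1$ in base $\beta$, and put
$c_0(i)=1$. The rows are indexed by pairs $(j,u)$ with $0\le j\le J$ and
$0\le u<2k$, and the entries are $c_j(i)\,t_i^u$.

For a fixed $j$, these rows measure $Wz^j$. Here $W=(t^u)$ is a $2k\times P$
Vandermonde matrix, and $z^j_t=\sum_{i:\,t_i=t}c_j(i)x_i$ defines a $k$-sparse
vector. Any $2k$ columns of $W$ are independent, and each has norm at most
$P^{2k}$. By (F2), $\|Wz\|\ge P^{-6k^2}\|z\|$ for all $2k$-sparse $z$. The best
$k$-sparse least squares fit $\hat z^j$ therefore satisfies
\be
 \|\hat z^j-z^j\|\le\tau,\qquad\text{where }\tau=2P^{6k^2}\|w\| .
\ee
For each $t$ with $\hat z^0_t\ne0$, the decoder rounds the ratios
$\hat z^j_t/\hat z^0_t$ to the nearest digits. It adds $\hat z^0_t$ to the
component with these digits, if there is one.

With probability at least $1-k^2/P\ge1-p$, the labels on $\supp x$ are distinct.
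Assume this. For $i\in\supp x$ and $t=t_i$ we then have
$|\hat z^0_t-x_i|\le\tau$ and $|\hat z^j_t-c_j(i)\hat z^0_t|\le\beta\tau$. If
$|x_i|>3\beta\tau$, then $|\hat z^0_t|>2\beta\tau$. All digits are then read
correctly, and $x_i$ is matched up to an error $\tau$. Every other component of
$x$ has size at most $3\beta\tau$, and every other value placed by the decoder
has size at most $4\beta\tau$. The total error is at most
$7k\beta\tau=G\|w\|$.
\end{proof}

\section{The phase diagrams}

Before building the matrices, we describe what Theorems~\ref{th:main} and
\ref{th:conv} give in the two natural scaling regimes. This section is not used
in the proofs.

\subsection{Signals of positive density}
\label{sec:linear}

If $K/N$ is fixed, then $M^\star=K$ for large $N$, and $\ell$ and $h$ are
bounded. Theorem~\ref{th:main} with $q=2$ and $(1+\eps)\rho_0<\alpha$ reads as
follows.

\begin{corollary}
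Let $0<\rho_0<\alpha<1$. There is $C=C(\rho_0,\alpha)$ such that, for large $N$,
there are a random matrix of zeros and ones with at most $\alpha N$ rows and an
algorithm using at most $CN^3$ operations with the following property. For every
$\rho_0N$-sparse $s$ and every $\xi$, we have $\|\hat s-s\|\le C\|\xi\|$ with
probability at least $1-e^{-N/C}$.
\end{corollary}

The phase of exact reconstruction is thus the whole region $\alpha>\rho_0$,
whatever the non-zero values are. For independent Gaussian noise of variance
$\Delta$, the MSE is $O(\Delta)$ with high probability. The constant does not
depend on the signal, and the algorithm is not told $\Delta$.

\subsection{Signals of vanishing density}
\label{sec:sub}

\begin{corollary}
Let $K=N^{\theta+o(1)}$ and $q=N^{\kappa+o(1)}$, with $0<\theta\le1$ and
$\kappa\ge0$. Put
\be
 \gamma^\star=\max\left\{1,\ \frac{2(1-\theta)}{\theta+2\kappa}\right\}.
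\ee
For fixed $\gamma>\gamma^\star$, there are $q$-level matrices with at most
$\gamma K$ rows from which any given $K$-sparse signal is reconstructed exactly,
in polynomial time and with probability tending to one. For fixed
$\gamma<\gamma^\star$, the probability of success on the worst signal tends to
zero, for all $q$-level matrices and all decoders.
\end{corollary}

The line $3\theta+2\kappa=2$ separates two phases. Above it $\gamma^\star=1$,
and the unknown positions cost nothing to leading order. Below it the positions
set the price, and arbitrary real values cost no more than values that are all
equal to one. For binary matrices the transition is at $\theta=2/3$. For
example, $\gamma^\star=2$ at $\theta=1/2$ and $\gamma^\star=4$ at $\theta=1/3$.

The noiseless diagram with $\kappa=0$ also holds for the entries $\pm1$ or
$0,\pm1$ used in \cite{KMSSZ}. An affine change of the alphabet is undone by
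adding one row of ones, and $q=2$ and $q=3$ give the same $\gamma^\star$. In
particular, no seeding matrix with such entries reaches $M\approx K$ when
$\theta<2/3$.

At vanishing density the factor in (\ref{guarantee}) is unbounded. For $M=O(K)$
this cannot be avoided, even with real entries. Price and Woodruff \cite{PW}
showed that a guarantee $\|\hat s-s\|\le\Gamma\sigma_K(s)$ with large $\Gamma$
requires $M=\Omega(K\log(N/K)/\log\Gamma)$.

\section{Walsh designs: a way to reach the threshold}

\subsection{Why can small entries replace large weights?}
\label{sec:walsh}

A binary row that meets $m$ blocks has an output of typical size $\sqrt m$. It
could therefore carry as much information as a row with weights of size
$\sqrt m$ that meets one block. The next lemma realizes this exchange by a linear
map.

\begin{lemma}\label{lem:walsh}
For every $\eta\in(0,1/4]$ there is $\nu_0(\eta)$ with the following property.
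For integers $\nu\ge\nu_0$ and $q\ge2$, put
\be
 m=2^\nu,\qquad d=\lceil(1/2-\eta)\nu\rceil,\qquad B=(q-1)2^{d-1}.
\ee
There is an $m'\times m$ matrix $U$, with $(1-\eta)m\le m'\le m$ and
$\|U\|\le1$, such that for every coordinate vector $e_c\in\R^{m'}$ and every
integer $w\in[-B,B]$ there is $f\in\{0,\dots,q-1\}^m$ with $Uf=w\,e_c$.
\end{lemma}

\begin{proof}
For $c\in\mathbb F_2^\nu$ let $|c|$ be the Hamming weight, and let
$\chi_c(z)=(-1)^{c\cdot z}$. Put $t=\frac12\sqrt{\nu/\eta}$ and
\be
 {\cal A}=\{c\in\mathbb F_2^\nu:\ \nu/2-t\le|c|\le\nu/2+t\}.
\ee
Chebyshev's inequality gives $m'=|{\cal A}|\ge(1-\eta)m$. For large $\nu$ we
have $0\notin{\cal A}$. Define
\be
 (Uf)_c=\frac{2^d}{m}\sum_{z\in\mathbb F_2^\nu}\chi_c(z)f(z),\qquad c\in{\cal A}.
\ee
The rows of $U$ are orthogonal, and their norm $2^d/\sqrt m$ is at most one for
large $\nu$.

Fix $c\in{\cal A}$. Among the vectors supported in $\supp c$, take a maximal
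subspace whose non-zero elements all have weight larger than $2t$. By
maximality, the Hamming balls of radius $2t$ around its elements cover all
$2^{|c|}$ vectors. Its dimension is therefore at least
$\nu/2-t-2t\log_2(\nu+1)$, which is at least $d$ for large $\nu$. Let $V$ be a
subspace of it of dimension $d$. For non-zero $v\in V$ we have
$|c+v|=|c|-|v|<\nu/2-t$. Hence
\be
 (c+V)\cap{\cal A}=\{c\}. \label{isolated}
\ee

The space $V^\perp$ has $2^d$ cosets, and $0\le B+w\le(q-1)2^d$. We can thus
choose $g:\mathbb F_2^\nu\to\{0,\dots,q-1\}$, constant on each coset, such that
its $2^d$ coset values add up to $B+w$. Put
\be
 \tilde g=g-\frac{q-1}2,\qquad f=\frac{q-1}2+\chi_c\,\tilde g .
\ee
At each point $f$ equals $g$ or $q-1-g$, so it takes allowed values. Let
$c'\in{\cal A}$. Since $c'\neq0$, the constant term of $f$ does not contribute,
and
\be
 (Uf)_{c'}=\frac{2^d}{m}\sum_z\chi_{c+c'}(z)\,\tilde g(z).
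\ee
The function $\tilde g$ is invariant under translations by $V^\perp$, so this
sum vanishes unless $c+c'\in V$. By (\ref{isolated}) that happens only for
$c'=c$, and then the value is $(B+w)-B=w$.
\end{proof}

All these objects can be found greedily, with a number of operations polynomial
in $m$.

\subsection{One round of measurements}

A round combines a block code with Lemma~\ref{lem:walsh}. Let $L$ be a multiple
of $m'$, put $n=\lceil N/L\rceil$, and suppose that we have an $(n,k,r,B,p,G)$
code, with $B$ as in Lemma~\ref{lem:walsh}. The matrix is built as follows.

\begin{itemize}
\item[(a)] Take $L$ blocks of $n$ cells. Place the $N$ components in distinct
cells, uniformly at random, and put zeros in the unused cells. For $x\in\R^N$,
let $x_g\in\R^n$ be the content of block $g$.
\item[(b)] Draw an independent code matrix $A_g$ for each block.
\item[(c)] Divide the blocks into groups of $m'$. For each group and each
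$u\in\{1,\dots,r\}$, create $m$ rows. If a component is in cell $i$ of block
$g$, and $g$ is the $c$-th block of the group, its column in these rows is a
vector $f$ with $Uf=(A_g)_{ui}\,e_c$. Components outside the group get zeros.
\end{itemize}

This is a $q$-level matrix with $rLm/m'$ rows, each of norm at most
$q\sqrt{mn}$. The decoder applies $U$ to each set of $m$ measurements. It
obtains $A_gx_g$, plus noise, for every $g$. It then decodes each block and
discards the unused cells. Call the result $\hat x$.

Mark $K'$ of the components. Let $\pi$ be the probability that a given marked
component shares its block with at least $k$ other marked ones.

\begin{lemma}\label{lem:roundone}
Suppose that $\pi\le p$ and $K'\le kL\le12K'$. For every signal $x\in\R^N$ and
every noise $\xi$ in (\ref{model}), with probability at least
$1-2\exp[-p^2K'/(8k^2)]$,
\be
 \sigma_{52pK'}(x-\hat x)\le\left(1+GB\sqrt{rn}\right)\sigma_{K'}(x)
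 +Gq\sqrt{mn}\,\|\xi\| .
\ee
\end{lemma}

\begin{proof}
Mark $K'$ components of $x$ of largest absolute value. Write $x=x'+x''$, where
$x'$ is the marked part, so that $\|x''\|=\sigma_{K'}(x)$. The data of block $g$
are $A_gx'_g+w_g$. Since $\|U\|\le1$ and $\|A_g\|\le B\sqrt{rn}$,
\be
 \Big(\sum_g\|w_g\|^2\Big)^{1/2}\le B\sqrt{rn}\,\|x''\|+q\sqrt{mn}\,\|\xi\|.
 \label{wg}
\ee

Let $Z_g$ be the number of marked components in block $g$. Call the block
\emph{overloaded} if $Z_g>k$, and let $Z$ be the sum of $Z_g$ over these blocks.
Then $\mathbb EZ=\pi K'\le pK'$. Moving one marked component to another cell
changes $Z$ by at most $k+1$. Reveal the cells of the marked components one at a
time. Two possible outcomes of a step are coupled by exchanging two cells, which
changes the final set of marked cells by at most one move. The increments of the
Doob martingale are therefore at most $k+1\le2k$. Azuma's inequality gives
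\be
 \Pr(Z>2pK')\le\exp[-p^2K'/(8k^2)].
\ee

Call a block \emph{unlucky} if it is not overloaded and the event (\ref{code})
fails for $x'_g$. Given the placement, blocks are unlucky independently, each
with probability at most $p$. By Hoeffding's inequality, there are more than
$2pL$ of them with probability at most $e^{-2p^2L}\le e^{-2p^2K'/k}$.

Suppose that neither exceptional event occurs. In any block, $x'_g-\hat x_g$ has
at most $Z_g+k$ non-zero components. The overloaded and unlucky blocks thus
contribute at most
\be
 2Z+2k\cdot2pL\le4pK'+48pK'=52pK'
\ee
non-zero components to $x'-\hat x$. In every other block,
$\|x'_g-\hat x_g\|\le G\|w_g\|$. Here $w_g$ may depend on $A_g$, because
(\ref{code}) covers all $w$. The claim follows from (\ref{wg}) and
$x-\hat x=(x'-\hat x)+x''$.
\end{proof}

\subsection{Three rounds reach the threshold}

We now prove Theorem~\ref{th:main}. The matrix $F$ is a stack of three
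independent matrices. The first contains almost all the rows and finds almost
all of the signal. The other two measure what the previous rounds got wrong.

Replacing $q$ by $\min(q,\lceil N/K\rceil+1)$ does not change $M^\star$, so we
assume $q\le e^{2\ell}$. Let $\eta\le1/100$ be a constant, to be chosen in terms
of $\eps$. We write $C_0$ for absolute constants and $C$ for constants that
depend on $\eta$; both may change from line to line. We take $K$ large in terms
of $\eta$. Since $\ell\ge1$, any constant factor can be absorbed in $e^{C\ell}$.
The assumption $q\le K^{1/\eps}$ gives $b\le(1/\eps+1/2)\log K$, and hence
\be
 K\ell/h=K\max\{1,\ell/\log K\}\le3M^\star/\eps . \label{budget}
\ee

\paragraph*{First round.}
Put $p=\eta/52$ and $k=\lceil2/(p\eta^2)\rceil$. Apply Lemma~\ref{lem:walsh}
with this $\eta$ and with
\be
 \nu=\min\left\{\lceil C_1\ell\rceil,\ \lfloor\log_2(\eta K/k)\rfloor\right\},
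 \label{nu}
\ee
where $C_1=C_1(\eta)$ is large. For large $C_1$ and $K$ we have
$\nu\ge\nu_0(\eta)$ and $B\ge B_0(\eta,p,k)$. Let $L$ be the least multiple of
$m'$ that is at least $(1+\eta)K/k$. Since $m\le\eta K/k$,
\be
 (1+\eta)K\le kL\le(1+2\eta)K,\qquad n\le2kN/K .
\ee
We use the code of Lemma~\ref{lem:stable} with $a=\max\{1,\log n/\log B\}$.

If the first term in (\ref{nu}) is the minimum, then $B\ge2^{\nu/4-1}\ge n$ for
large $C_1$, and $a=1$. Otherwise $m\ge\eta K/(2k)$. From
$B\ge\frac q4m^{1/2-\eta}$ we then get $\log B\ge(1-3\eta)b$ for large $K$,
while $\log n\le\log(N/K)+\eta b$. In both cases
\be
 aK\le\frac{1+\eta}{1-3\eta}\,M^\star .
\ee
By (\ref{r}), $r\le(1+2\eta)ak$. The number of rows is therefore
\be
 M_1=\frac{rLm}{m'}\le\frac{(1+2\eta)^2(1+\eta)}{(1-\eta)(1-3\eta)}\,M^\star
 \le(1+10\eta)M^\star . \label{M1}
\ee

Take $K'=K$. The number of marked components that share the block of a given one
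is hypergeometric. Its mean is at most $K/L\le k/(1+\eta)$, and its variance is
at most its mean. Chebyshev's inequality gives $\pi\le2/(k\eta^2)\le p$. Each of
$m,n,q,r,B,G$ is at most $e^{C\ell}$. Put $K_1=\lceil\eta K\rceil$. By
Lemma~\ref{lem:roundone}, the output $\hat s^{(1)}$ satisfies
\be
 \sigma_{K_1}(s-\hat s^{(1)})\le e^{C\ell}\left[\sigma_K(s)+\|\xi\|\right]
 \label{out1}
\ee
with probability at least $1-2e^{-K/C}$.

\paragraph*{Second round.}
We now give the symbols $p,k,\nu,L$ new values. Put $p=1/(52h)$ and
$k=\lceil\log_2(1/p)\rceil$. With $P$ as in Lemma~\ref{lem:fast}, both $k$ and
$\log P$ are at most $C_0\log(2h)$. Apply Lemma~\ref{lem:walsh} with $q=2$,
with $1/4$ in place of $\eta$, and with $\nu=\lceil h\rceil+\nu_1$. The absolute
constant $\nu_1\ge\max\{8,\nu_0(1/4)\}$ is chosen so that
$P^{2k}\le2^{\nu/8-1}$ for all $h\ge1$. Use the code of Lemma~\ref{lem:fast}
with $\beta=\lfloor2^{\nu/8}\rfloor\ge2^{h/8}$. Its entries are at most
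$\beta P^{2k}\le2^{\nu/4-1}$, so Lemma~\ref{lem:walsh} can realize them.

Since $h\le\log K$, we have $m\le C_0K^{\log2}\le K_1/k$ for large $K$. Let $L$
be the least multiple of $m'$ that is at least $6K_1/k$. Then
$6K_1\le kL\le7K_1$. With $K'=K_1$, a union bound gives
\be
 \pi\le\binom{K_1}{k}L^{-k}\le\left(\frac{eK_1}{kL}\right)^k\le2^{-k}\le p .
\ee
Also $\log n\le\log(2kN/K_1)\le C_0\ell\log(1/\eta)$, so that
$J+1\le C_0(\ell/h)\log(1/\eta)$. The number of rows is
\be
 M_2=2k(J+1)\frac{Lm}{m'}\le C_0\,\eta\log(1/\eta)\,K\ell/h . \label{M2}
\ee

The decoder subtracts the contribution of $\hat s^{(1)}$ from these
measurements. It is left with measurements of $s-\hat s^{(1)}$, a vector that is
independent of the second matrix. Again each of $m,n,r,B,G$ is at most
$e^{C\ell}$; for $G$ we use $\log G\le C_0[h+\log^3(2h)]\le C_0\ell$. Put
$K_2=\lceil K_1/h\rceil$. Since $k^2\le C_0h$, Lemma~\ref{lem:roundone} gives an
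output $\hat s^{(2)}$ with
\be
 \sigma_{K_2}(s-\hat s^{(1)}-\hat s^{(2)})
 \le e^{C\ell}\left[\sigma_{K_1}(s-\hat s^{(1)})+\|\xi\|\right]
 \label{out2}
\ee
with conditional probability at least $1-2\exp[-K/(Ch^3)]$.

\paragraph*{Third round.}
The remainder is now sparse enough for standard CS. For large $K$ we have
$\eta K/h\le K_2\le3\eta K/h$, and in particular $13K_2\le N$. We use two
published results.
\begin{itemize}
\item Let $M_0=\lceil C_0K_2\log(eN/K_2)\rceil$, and let the $M_0\times N$
matrix $\Phi$ have independent uniform entries $\pm1/\sqrt{M_0}$. With
probability at least $1-2e^{-K_2}$, all $13K_2$-sparse $z$ satisfy
$0.9\|z\|^2\le\|\Phi z\|^2\le1.1\|z\|^2$ (Ref.~\cite{FR}, Theorem 9.2).
\item For such a matrix, for every $K_2$-sparse $z$ and every $w$, running
$12K_2$ steps of orthogonal matching pursuit on $\Phi z+w$ gives a
$12K_2$-sparse vector $\hat z$ with $\|\Phi z+w-\Phi\hat z\|\le C_0\|w\|$
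(Zhang \cite{Zhang}, in the form of Ref.~\cite{FR}, Sec.~6.4).
\end{itemize}
Together they give $\|\hat z-z\|\le C_0\|w\|$.

Each row of $\sqrt{M_0}\,\Phi$ is the difference of two rows of zeros and ones
with disjoint supports. We measure both, which costs
\be
 M_3=2M_0\le C_0\,\eta\log(1/\eta)\,K\ell/h \label{M3}
\ee
rows. Let $x=s-\hat s^{(1)}-\hat s^{(2)}$, and let $z$ be its best $K_2$-sparse
approximation. After subtracting the known contributions, the decoder holds
$\Phi x$ plus a noise of norm at most $\sqrt{N/M_0}\,\|\xi\|$. Splitting $x-z$
into $\lceil N/K_2\rceil$ pieces that are $K_2$-sparse shows that
$\|\Phi(x-z)\|\le2\sqrt{N/K_2}\,\sigma_{K_2}(x)$. Since $N/K_2\le e^{C\ell}$,
the output $\hat s^{(3)}$ satisfies
\be
 \|x-\hat s^{(3)}\|\le e^{C\ell}\left[\sigma_{K_2}(x)+\|\xi\|\right].
 \label{out3}
\ee

\paragraph*{End of the proof.}
The algorithm returns $\hat s=\hat s^{(1)}+\hat s^{(2)}+\hat s^{(3)}$.
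Eqs.~(\ref{out1}), (\ref{out2}) and (\ref{out3}) give (\ref{guarantee}). The
three probabilities of failure add up to at most $6\exp[-K/(Ch^3)]$. By
(\ref{budget}), (\ref{M1}), (\ref{M2}) and (\ref{M3}),
\be
 M=M_1+M_2+M_3\le\left[1+10\eta+C_0\,\eps^{-1}\eta\log(1/\eta)\right]M^\star .
\ee
This is at most $(1+\eps)M^\star$ once $\eta$ is small enough in terms of
$\eps$.

In each of the first two rounds there are at most $C_0K$ blocks. Applying $U$
and decoding cost at most $e^{C\ell}$ operations per block, because $(n+1)^k$ in
the first round and $(P+1)^k$ in the second are both at most $e^{C\ell}$. The
subtractions cost $O(MN)$ operations, and matching pursuit costs $O(K_2M_0N)$.
As $M=O(N)$, the total is at most $CN^3+Ke^{C\ell}$. This proves
Theorem~\ref{th:main}. \qed

\section{Conclusion}

We have determined how many measurements a matrix with few integer levels needs
in order to reconstruct an arbitrary sparse real signal. The threshold is the
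larger of two costs, one for the values and one for the positions, and it can be
approached in polynomial time. At positive density this gives the limit of
Krzakala et al.\ with exact reconstruction, binary entries, no signal model and a
uniform noise sensitivity. At vanishing density the same limit holds for binary
matrices down to $K=N^{2/3}$, and Eq.~(\ref{Mstar}) replaces it below that point.

Two questions remain open. When $K=N^\theta$ with $\theta<1$, the degree of our
running time grows as $M$ approaches $M^\star$, and we do not know whether this
is necessary. We also do not know how close to $M^\star$ belief propagation can
come on binary seeding matrices in that regime.

\begin{thebibliography}{99}

\bibitem{CT} E.~J. Cand\`es and T.~Tao, Decoding by linear programming, IEEE
Trans. Inf. Theory {\bf 51}, 4203 (2005).

\bibitem{Donoho} D.~L. Donoho, Compressed sensing, IEEE Trans. Inf. Theory
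{\bf 52}, 1289 (2006).

\bibitem{KMSSZ} F.~Krzakala, M.~M\'ezard, F.~Sausset, Y.~Sun and L.~Zdeborov\'a,
Probabilistic reconstruction in compressed sensing: algorithms, phase diagrams,
and threshold achieving matrices, J. Stat. Mech. P08009 (2012), arXiv:1206.3953.

\bibitem{PRX} F.~Krzakala, M.~M\'ezard, F.~Sausset, Y.~Sun and L.~Zdeborov\'a,
Statistical-physics-based reconstruction in compressed sensing, Phys. Rev. X
{\bf 2}, 021005 (2012).

\bibitem{DJM} D.~L. Donoho, A.~Javanmard and A.~Montanari,
Information-theoretically optimal compressed sensing via spatial coupling and
approximate message passing, IEEE Trans. Inf. Theory {\bf 59}, 7434 (2013),
arXiv:1112.0708.

\bibitem{WV} Y.~Wu and S.~Verd\'u, Optimal phase transitions in compressed
sensing, IEEE Trans. Inf. Theory {\bf 58}, 6241 (2012), arXiv:1111.6822.

\bibitem{Takeuchi} K.~Takeuchi, Orthogonal approximate message-passing for
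spatially coupled linear models, arXiv:2210.06019.

\bibitem{BSK} J.~Barbier, C.~Sch\"ulke and F.~Krzakala, Approximate
message-passing with spatially coupled structured operators, with applications
to compressed sensing and sparse superposition codes, arXiv:1312.1740.

\bibitem{JP} S.~Jalali and H.~V. Poor, Universal compressed sensing for almost
lossless recovery, IEEE Trans. Inf. Theory {\bf 63} (2017).

\bibitem{GS} Y.~Gutman and A.~\'Spiewak, Optimal compressed sensing for mixing
stochastic processes, arXiv:2507.23175.

\bibitem{HA} S.~Haghighatshoar and E.~Abbe, Polarization of the R\'enyi
information dimension with applications to compressed sensing, IEEE Trans. Inf.
Theory {\bf 63} (2017).

\bibitem{Yuan} S.~Yuan, L.~Yao, Y.~Li, H.~Zhang, J.~Wang, W.~Tong and Z.~Ma,
Achieving the fundamental limit of lossless analog compression via polarization,
preprint (2023).

\bibitem{Li} X.~Li, D.~Yin, S.~Pawar, R.~Pedarsani and K.~Ramchandran,
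Sub-linear time support recovery for compressed sensing using sparse-graph
codes, IEEE Trans. Inf. Theory {\bf 65} (2019).

\bibitem{Djackov} A.~G. Djackov, On a search model of false coins, in {\it Topics
in Information Theory}, Colloq. Math. Soc. J\'anos Bolyai {\bf 16} (1975).

\bibitem{ER} P.~Erd\H os and A.~R\'enyi, On two problems of information theory,
Publ. Math. Inst. Hungar. Acad. Sci. {\bf 8}, 229 (1963).

\bibitem{Gebhard} O.~Gebhard, M.~Hahn-Klimroth, D.~Kaaser and P.~Loick, On the
parallel reconstruction from pooled data, Proc. IPDPS (2022).

\bibitem{FL} U.~Feige and A.~Lellouche, Quantitative group testing and the rank
of random matrices, preprint (2020).

\bibitem{HM} M.~Hahn-Klimroth and N.~M\"uller, Near optimal efficient decoding
from pooled data, Proc. COLT (2022).

\bibitem{BM} N.~H. Bshouty and H.~Mazzawi, On parity check $(0,1)$-matrix over
$\Z_p$, Proc. SODA (2011).

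\bibitem{Choi} S.-S. Choi, Polynomial time optimal query algorithms for finding
graphs with arbitrary real weights, Proc. COLT (2013).

\bibitem{Lindstrom} B.~Lindstr\"om, On a combinatorial problem in number theory,
Canad. Math. Bull. {\bf 8}, 477 (1965).

\bibitem{CM} D.~G. Cantor and W.~H. Mills, Determination of a subset from certain
combinatorial properties, Canad. J. Math. {\bf 18}, 42 (1966).

\bibitem{Bshouty} N.~H. Bshouty, Optimal algorithms for the coin weighing problem
with a spring scale, Proc. COLT (2009).

\bibitem{Ruzsa} I.~Z. Ruzsa, Essential components, Proc. London Math. Soc.
{\bf 54}, 38 (1987).

\bibitem{Katznelson} Y.~R. Katznelson, Singular matrices and a uniform bound for
congruence groups of $SL_n(\Z)$, Duke Math. J. {\bf 69}, 121 (1993).

\bibitem{Forney} G.~D. Forney, {\it Concatenated Codes} (MIT Press, 1966).

\bibitem{GLPS} A.~C. Gilbert, Y.~Li, E.~Porat and M.~J. Strauss, Approximate
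sparse recovery: optimizing time and measurements, SIAM J. Comput. {\bf 41}, 436
(2012).

\bibitem{PW} E.~Price and D.~P. Woodruff, Applications of the Shannon--Hartley
theorem to data streams and sparse recovery, Proc. ISIT (2012).

\bibitem{FR} S.~Foucart and H.~Rauhut, {\it A Mathematical Introduction to
Compressive Sensing} (Birkh\"auser, 2013).

\bibitem{Zhang} T.~Zhang, Sparse recovery with orthogonal matching pursuit under
RIP, IEEE Trans. Inf. Theory {\bf 57}, 6215 (2011).

\end{thebibliography}

\end{document}
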